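\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\bf\Large Sharp Step Sizes for a Single-Loop Stochastic Proximal Quasi-Newton Method at Every Hessian Update Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
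We study the method of Song, Wang, Yuan and Yue for convex composite finite sums, which combines loopless SVRG gradients with an L-BFGS matrix renewed every $r$ iterations. Its known linear rate requires $r$ to be at least of order $(n+\kappa\chi^{3/2})\log\chi$, where $n$ is the number of components, $\kappa$ is the condition number, and $\chi$ is the ratio of the spectral bounds on the L-BFGS matrices. We prove linear convergence for every $r\ge1$, assuming quadratic growth in place of strong convexity. For bounded $\chi$, batch size $b$ and refresh probability $p$, normalized step sizes of order $\min\{1,bpr\}$ are admissible, and the gradient complexity is $O((n+\kappa\sqrt{1+n/r})\log(n/\epsilon))$. For $r\ge n$, the factor $\chi^{3/2}$ in the known complexity drops to $\chi(1+\log\chi)$. The convergence theorem also holds for SAGA and SEGA gradients. We then show that the step size is sharp for the L-BFGS method itself, with any fixed memory: above a constant multiple of $bpr$, the worst-case expected error grows exponentially, even in dimension two and with all L-BFGS matrices between $\frac12I$ and $2I$. As a consequence, no choice of $b$, $p$ and a constant step size improves the term $\kappa\sqrt{n/r}$.
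\end{abstract}

\section{Introduction}
This paper concerns the composite finite-sum problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where every $f_i$ is convex and $L$-smooth, and $h:\R^d\to\R\cup\{+\infty\}$ is closed, proper and convex. Regularized empirical risk minimization is the standard example. We ask how often a variance-reduced method for \eqref{eq:prob} can change its metric, and what the changes cost. In this section $F$ is $\mu$-strongly convex, and throughout the paper $\kappa:=L/\mu$.

\subsection{Deterministic methods}
Proximal Newton-type methods \cite{LSS,TY} take the step
\begin{equation}\label{eq:step}
x_{k+1}=\argmin_{x\in\R^d}\Big\{v_k^\top(x-x_k)+\frac1{2\eta}\|x-x_k\|_{B_k}^2+h(x)\Big\}
\end{equation}
with $v_k=\nabla f(x_k)$ and a matrix $B_k$ that models the curvature of $f$. Suppose that $m_1I\preceq B_k\preceq m_2I$, and put $\chi:=m_2/m_1$. If $\eta\le m_1/L$, then $F$ decreases at each step. This Lyapunov function does not involve $B_k$, so convergence is linear however the metric varies. By contrast, the squared distance $\|x_k-x^*\|^2_{B_k}$ may grow by a factor $\chi$ whenever the metric changes. Arguments based on it usually assume that the changes are summable \cite{CV}.

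\subsection{Stochastic methods}
For large $n$, one takes for $v_k$ a variance-reduced estimator such as SVRG \cite{JZ,XZ}, SAGA \cite{SAGA} or loopless SVRG (L-SVRG) \cite{HLLM,KHR}. In a fixed Euclidean metric these methods need $O((n+\kappa)\log(1/\epsilon))$ component gradients. The standard proofs rely on the distance to the solution.

Song, Wang, Yuan and Yue \cite{SWYY} combine L-SVRG, whose reference point is refreshed with probability $p$, with the stochastic L-BFGS matrix of \cite{BHNS}, which is renewed every $r$ iterations. Their main result \cite[Theorem 4.4]{SWYY} gives the rate $(\chi\rho^r)^{\lfloor k/r\rfloor}$, where $\rho\ge\max\{1-p,1-\eta\mu/m_2\}$. Its step size condition implies $\eta L/m_1<1/(8\sqrt\chi)$, and its hypothesis $\chi\rho^r<1$ then forces
\begin{equation}\label{eq:oldr}
r\ge\tfrac12\max\{1/p,\;8\kappa\chi^{3/2}\}\log\chi .
\end{equation}
Thus the metric may change only after the error has fallen by the factor $\chi$. The experiments in \cite{SWYY} use $r=10$.

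Other analyses either freeze the metric or pay more for its changes. In \cite{YLDS} the metric is fixed during each inner loop. The double-loop results of \cite{LCZL} and, for $h=0$, of \cite{ZHT} are stated without a restriction on $r$. Their proofs, however, telescope squared distances measured in the current metric, a step that we can justify only if the metric is fixed during the inner loop. Function value arguments tolerate arbitrary changes. For $h=0$, the one in \cite{MNJ} gives a complexity that is quadratic in $\kappa\chi$. For composite problems one can use the nonconvex technique of \cite{RSPS}, which was extended to variable metrics in \cite{WWY,WZ}. With batch size $b$ and epoch length $1/p$, it needs $\eta L/m_1=O(p\sqrt b)$ and gives the complexity $O((n+n^{2/3}\kappa)\log(1/\epsilon))$ for bounded $\chi$, whatever the value of $r$. Different algorithms, based on recursive estimators or on sketched Hessians, are analyzed in \cite{FM} and \cite{SFU}.

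\subsection{Our contributions}
We analyze the method of \cite{SWYY} without modifying it.

First, Theorem \ref{thm:main} gives linear convergence for every $r\ge1$, under quadratic growth and for any bounded metrics. For bounded $\chi$ it allows $\eta L/m_1$ to be of order $\min\{1,bpr\}$, and the resulting gradient complexity is
\[
O\Big(\big(n+\kappa\sqrt{1+n/r}\big)\log\frac n\epsilon\Big).
\]
Already for $r=1$, this replaces $n^{2/3}\kappa$ by $\sqrt n\,\kappa$. In the range \eqref{eq:oldr}, the admissible value of $\eta L/m_1$ grows from order $1/\sqrt\chi$ to order $1/(1+\log\chi)$.

Second, Theorem \ref{thm:lower} shows that the order $bpr$ is optimal. The matrices in this lower bound are those that the L-BFGS rule actually produces. Corollary \ref{cor:lower} deduces that the term $\kappa\sqrt{n/r}$ cannot be reduced by tuning.

The convergence proof replaces the distance to $x^*$ by the distance to a nearby moving point. Such comparison points come from the last-iterate analyses of Zamani and Glineur \cite{ZG} and Liu and Zhou \cite{LZ}. The use of proximal points of $F$ to measure progress follows Davis and Drusvyatskiy \cite{DD}. What we add is a choice of averaging weights that absorbs the jumps of the metric, together with a bound on the variance by the recent \emph{decrease} of the Lyapunov function.

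\subsection{Organization}
Section \ref{sec:pre} collects two standard inequalities, and Section \ref{sec:alg} recalls the algorithm. The upper bounds are proved in Section \ref{sec:conv} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}
We write $\|x\|_B^2=x^\top Bx$, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The set of minimizers of $F$ is $X^*$, the minimum is $F^*$, and $\Phi:=F-F^*$. The relation $a\lesssim a'$ means that $a\le Ca'$ for an absolute constant $C$. For a table $W=(W^1,\dots,W^n)$ of vectors in $\R^d$, let
\[
\nn{W}^2:=\frac1{nL}\sum_{i=1}^n\|W^i\|^2,\qquad G(x):=(\nabla f_1(x),\dots,\nabla f_n(x)).
\]
By smoothness, $\nn{G(x)-G(y)}^2\le L\|x-y\|^2$. The first lemma is the usual variance bound of \cite{XZ}, centered at an arbitrary point.

\begin{lemma}\label{lem:coco}
If $g\in\partial F(y)$, then $\frac12\nn{G(x)-G(y)}^2\le F(x)-F(y)-g^\top(x-y)$ for all $x$.
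\end{lemma}
\begin{proof}
By \cite[Theorem 2.1.5]{Nes}, $\frac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le f_i(x)-f_i(y)-\nabla f_i(y)^\top(x-y)$. Average over $i$ and add the subgradient inequality for $g-\nabla f(y)\in\partial h(y)$.
\end{proof}

The second is the three-point inequality for one step; compare \cite[Lemma 2.2]{SWYY}.

\begin{lemma}\label{lem:step}
Let $B_k\succeq m_1I$ and $\eta L\le m_1/2$. Define $x_{k+1}$ by \eqref{eq:step}, and put $\Delta_k:=v_k-\nabla f(x_k)$. Then, for all $y$,
\[
F(x_{k+1})+\frac{\|x_{k+1}-y\|_{B_k}^2}{2\eta}\le F(y)+\frac{\|x_k-y\|_{B_k}^2}{2\eta}+\Delta_k^\top(y-x_k)+\frac\eta{m_1}\|\Delta_k\|^2 .
\]
\end{lemma}
\begin{proof}
Let $u=x_{k+1}-x_k$. Strong convexity of the objective in \eqref{eq:step} gives
\[
v_k^\top u+h(x_{k+1})+\frac{\|u\|_{B_k}^2+\|x_{k+1}-y\|_{B_k}^2}{2\eta}\le v_k^\top(y-x_k)+h(y)+\frac{\|x_k-y\|_{B_k}^2}{2\eta}.
\]
Smoothness and convexity give $f(x_{k+1})\le f(y)+\nabla f(x_k)^\top(x_{k+1}-y)+\frac L2\|u\|^2$. Add the two inequalities. The terms in $u$ that remain are at most $-\Delta_k^\top u-\frac{m_1}{4\eta}\|u\|^2\le\frac\eta{m_1}\|\Delta_k\|^2$.
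\end{proof}

\section{Algorithm}\label{sec:alg}
This section describes the method of \cite{SWYY}, which is listed as Algorithm \ref{alg}.

\subsection{Construction of \texorpdfstring{$v_k$}{vk}}
The batch $\mathcal B_k$ consists of $b$ independent uniform indices from $[n]$. Given the reference point $w_k$, the gradient estimate is
\begin{equation}\label{eq:v}
v_k=\frac1b\sum_{i\in\mathcal B_k}\big(\nabla f_i(x_k)-\nabla f_i(w_k)\big)+\nabla f(w_k).
\end{equation}

\subsection{Construction of \texorpdfstring{$B_k$}{Bk}}
Let $\bar x^0=0$. At iteration $k=tr$ with $t\ge1$, a sample $\mathcal S^t\subset[n]$ is drawn and a correction pair is formed:
\begin{equation}\label{eq:pair}
\bar x^t=\frac1r\sum_{j=k-r+1}^kx_j,\qquad s^t=\bar x^t-\bar x^{t-1},\qquad y^t=\frac1{|\mathcal S^t|}\sum_{i\in\mathcal S^t}\nabla^2f_i(\bar x^t)s^t .
\end{equation}
We discard a pair with $s^t=0$, for which the update is undefined. The latest $m$ pairs are kept. The L-BFGS matrix $B^t$ starts from $(y^\top y/y^\top s)I$, where $(s,y)$ is the newest pair, and applies the update
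\begin{equation}\label{eq:bfgs}
B\mapsto B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}
\end{equation}
with each stored pair, oldest first. In particular $B^ts^t=y^t$. While no pair is stored, $B^t=I$.

\begin{algorithm}[ht]
\caption{Single-loop stochastic proximal quasi-Newton method \cite{SWYY}}\label{alg}
\begin{algorithmic}
\Require $x_0=w_0\in\operatorname{dom}h$; step size $\eta>0$; $p\in(0,1]$; positive integers $b,r,m$.
\For{$k=0,1,2,\dots$}
\State If $k$ is a positive multiple of $r$, form the pair \eqref{eq:pair}. Set $B_k=B^{\lfloor k/r\rfloor}$.
\State Draw $\mathcal B_k$, and compute $v_k$ by \eqref{eq:v} and $x_{k+1}$ by \eqref{eq:step}.
\State Independently, set $w_{k+1}=x_k$ with probability $p$, and $w_{k+1}=w_k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathcal F_k$ be generated by everything drawn before $\mathcal B_k$, and let $\E_k=\E[\,\cdot\mid\mathcal F_k]$. Then $x_k$, $w_k$ and $B_k$ are $\mathcal F_k$-measurable.

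\section{Convergence analysis}\label{sec:conv}
Section \ref{sec:main} proves linear convergence for every $r$. Section \ref{sec:compl} derives the gradient complexity, and Section \ref{sec:gen} treats other estimators.

\subsection{Convergence of Algorithm \ref{alg}}\label{sec:main}
\begin{assumption}\label{ass}
\emph{(a)} Each $f_i$ is convex and $L$-smooth, $X^*\ne\emptyset$, and $\Phi(x)\ge\frac\mu2\dist(x,X^*)^2$ for all $x$, where $\mu>0$.

\emph{(b)} The matrix $B_k$ is $\mathcal F_k$-measurable, $0\prec m_1I\preceq B_k\preceq m_2I$, and $B_{k+1}=B_k$ unless $r$ divides $k+1$.
\end{assumption}

The hypothesis of \cite{SWYY} is
\begin{equation}\label{eq:strong}
f_i\in C^2(\R^d)\quad\text{and}\quad\mu I\preceq\nabla^2f_i(x)\preceq LI\quad\text{for all }i\text{ and }x.
\end{equation}
It implies (a). By \cite[Lemma 3.1]{BHNS}, it also implies that the L-BFGS matrices satisfy (b) for some $m_1$ and $m_2$. This section uses no property of $B_k$ other than (b). We set
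\begin{equation}\label{eq:par}
\begin{gathered}
\chi=\frac{m_2}{m_1},\qquad\alpha=\frac{\eta L}{m_1},\qquad\hat r=r\Big\lceil\frac1{\log\chi}\Big\rceil,\qquad\nu=\min\{1,p\hat r\},\\
\psi=1+\log\min\{\chi,r\},\qquad Q=1+\min\Big\{\sqrt\chi,\frac1\nu,\frac\alpha p\Big\},\qquad\lambda=\min\Big\{p,\frac{\eta\mu}{m_2}\Big\}.
\end{gathered}
\end{equation}
Here $\hat r=\infty$ if $\chi=1$. In the typical case $\chi\ge e$, we have $\hat r=r$ and $\nu=\min\{1,pr\}$.

We assume $\alpha\le1/2$ from now on. By Lemma \ref{lem:step} and induction, $x_k$, $v_k$ and $F(x_k)$ are bounded random variables for each $k$. Hence all expectations below are finite.

\begin{lemma}\label{lem:est}
Let $W_k=G(w_k)$. Then $W_0=G(x_0)$, and for every $\mathcal F_k$-measurable table $Z$,
\begin{gather}
\E_kv_k=\nabla f(x_k),\qquad\E_k\|v_k-\nabla f(x_k)\|^2\le\frac Lb\nn{G(x_k)-W_k}^2,\label{eq:var}\\
\E_k\nn{W_{k+1}-Z}^2=(1-p)\nn{W_k-Z}^2+p\nn{G(x_k)-Z}^2.\label{eq:mem}
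\end{gather}
\end{lemma}
\begin{proof}
Given $\mathcal F_k$, the $b$ summands in \eqref{eq:v} are independent, with mean $\nabla f(x_k)-\nabla f(w_k)$ and second moment $L\nn{G(x_k)-W_k}^2$. This gives \eqref{eq:var}. The update of $w_k$ gives \eqref{eq:mem}.
\end{proof}

Put $q_k(x):=\|x\|_{B_k}^2/(2\eta)$ and $\beta_k:=\frac\alpha b\E\nn{G(x_k)-W_k}^2$. By Lemmas \ref{lem:step} and \ref{lem:est}, every bounded $\mathcal F_k$-measurable point $y$ satisfies
\begin{equation}\label{eq:one}
\E[\Phi(x_{k+1})+q_k(x_{k+1}-y)]\le\E[\Phi(y)+q_k(x_k-y)]+\beta_k .
\end{equation}
Let $\chi_k=\chi$ if $r$ divides $k+1$, and $\chi_k=1$ otherwise. Then $q_k/\chi_k\le q_{k+1}\le\chi_kq_k$.

\paragraph{Windows.}
Let $\ell:=\min\{\hat r,\lfloor1/p\rfloor\}$, so that $\nu/2\le p\ell\le\nu$. Split each period $[i\hat r,(i+1)\hat r)$ into $\lceil\hat r/\ell\rceil$ integer intervals whose lengths differ by at most one. If $\hat r=\infty$, use intervals of length $\ell$. We obtain windows $[k_s,k_{s+1})$, $s\ge0$, with $k_0=0$ and lengths $J_s\in[\ell/2,\ell]$. At most $1/\log\chi$ changes of the metric occur inside a period, so
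\begin{equation}\label{eq:inside}
\prod_{k=k_s}^{k_{s+1}-2}\chi_k\le e .
\end{equation}
In window $s$ we define deterministic weights backwards:
\[
\tau_{s,J_s}=\frac\ell{12},\qquad\tau_{s,j}=1+\frac{\tau_{s,j+1}}{\chi_{k_s+j}}\quad(0\le j<J_s).
\]
By \eqref{eq:inside}, $\tau_{s,j}\ge e^{-1}\big(J_s-j+\ell/(12\chi)\big)$. Consequently
\begin{equation}\label{eq:weights}
1<\tau_{s,j}\le2\ell\ \ (j<J_s),\qquad\tau_{s,0}\ge\frac\ell6,\qquad\sum_{j<J_s}\frac1{\tau_{s,j}}\le e\min\{1+\log\ell,\log(1+12\chi)\}\lesssim\psi .
\end{equation}
The last step uses that $\ell\le r$ when $\chi\ge e$.

\paragraph{The Lyapunov sequence.}
The \emph{anchor} of window $s$ is the $\mathcal F_{k_s}$-measurable point
\[
\hat x_s:=\argmin_y\Big\{\Phi(y)+\frac{q_{k_s}(x_{k_s}-y)}{\tau_{s,0}}\Big\},\qquad\text{so that}\quad g_s:=\frac{B_{k_s}(x_{k_s}-\hat x_s)}{\eta\tau_{s,0}}\in\partial F(\hat x_s).
\]
Let $\Gamma_s(x):=\Phi(x)-\Phi(\hat x_s)-g_s^\top(x-\hat x_s)$. By Lemma \ref{lem:coco}, $\nn{G(x)-G(\hat x_s)}^2\le2\Gamma_s(x)$. Define running averages, used only in the analysis, by
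\[
z_{s,0}=\hat x_s,\qquad z_{s,j+1}=z_{s,j}+\frac{x_{k_s+j+1}-z_{s,j}}{\tau_{s,j}},\qquad a_0=x_0,\qquad a_{s+1}=z_{s,J_s}.
\]
The Lyapunov sequence $P_s$, its decrease $D_s$ on passing to the anchor, and the noise $N_s$ of a window are
\begin{gather*}
P_s:=\E\Big[\Phi(a_s)+\frac{12}\ell q_{k_s}(x_{k_s}-a_s)\Big],\\
D_s:=P_s-\E\Big[\Phi(\hat x_s)+\frac{q_{k_s}(x_{k_s}-\hat x_s)}{\tau_{s,0}}\Big],\qquad N_s:=\sum_{j<J_s}\frac{\beta_{k_s+j}}{\tau_{s,j}} .
\end{gather*}
Note that $P_0=\Phi(x_0)$. Put $A_s:=D_s+N_s$ and $\gamma_{s,j}:=\E\nn{G(x_{k_s+j})-G(\hat x_s)}^2$. For $s<0$, let $A_s=0$ and $\hat x_s=\hat x_0$.

The next lemma shows that $P_s$ does not jump when the metric changes, and that $A_s$ controls the motion within a window.

\begin{lemma}\label{lem:window}
Let Assumption \ref{ass} hold. For every $s\ge0$:
\begin{enumerate}
\item[(i)] $P_{s+1}\le P_s-D_s+N_s$ and $0\le\ell\lambda P_s\lesssim D_s$.
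\item[(ii)] $\E\|g_s\|^2\lesssim\frac{m_2}{\eta\ell}D_s$, and
\[
\E\|\hat x_s-\hat x_{s-1}\|^2\lesssim\frac{\eta\ell}{m_1}(A_s+A_{s-1}),\qquad\E\nn{G(\hat x_s)-G(\hat x_{s-1})}^2\lesssim A_s+A_{s-1}.
\]
\item[(iii)] $\sum_{j<J_s}\gamma_{s,j}\lesssim\ell(A_s+A_{s-1})$ and $\sum_{j<J_s}\gamma_{s,j}/\tau_{s,j}\lesssim\psi(A_s+A_{s-1})$.
\item[(iv)] $\E\Phi(x_k)\lesssim P_s+\ell A_s$ for $k_s<k\le k_{s+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first three steps we drop the index $s$ and count iterations from $k_s$. Thus $x_j,q_j,\beta_j,\chi_j$ stand for $x_{k_s+j},q_{k_s+j},\beta_{k_s+j},\chi_{k_s+j}$.

\emph{Step 1: descent.} Expanding $q_0(x_0-a)$ around $\hat x$ gives
\[
D=\E\Big[\Gamma(a)+\frac{q_0(a-\hat x)}{\tau_0}+\Big(\frac{12}\ell-\frac1{\tau_0}\Big)q_0(x_0-a)\Big].
\]
Since $12/\ell\ge2/\tau_0$ and $q_0(x_0-\hat x)\le2q_0(x_0-a)+2q_0(a-\hat x)$, we get
\begin{equation}\label{eq:D}
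\E\Gamma(a)\le D,\qquad\E q_0(x_0-\hat x)\le2\tau_0D,\qquad\E\|g\|^2\le\frac{2m_2}{\eta\tau_0^2}\E q_0(x_0-\hat x)\le\frac{24m_2}{\eta\ell}D.
\end{equation}
Convexity and quadratic growth give $\Phi(\hat x)\le\|g\|\dist(\hat x,X^*)\le\|g\|\sqrt{2\Phi(\hat x)/\mu}$, that is, $\Phi(\hat x)\le2\|g\|^2/\mu$. Hence $P\le3D+\E\Phi(\hat x)\le\big(3+\frac{48m_2}{\eta\mu\ell}\big)D$. As $\ell\lambda\le1$, this proves the second claim in (i).

Next, $x_{j+1}-z_{j+1}=(1-1/\tau_j)(x_{j+1}-z_j)$ and $\tau_{j+1}=\chi_j(\tau_j-1)$. The factor $\chi_j$ therefore cancels:
\[
\frac{q_{j+1}(x_{j+1}-z_{j+1})}{\tau_{j+1}}\le\frac{\tau_j-1}{\tau_j^2}\,q_j(x_{j+1}-z_j)\le\frac{q_j(x_{j+1}-z_j)}{\tau_j}.
\]
Apply \eqref{eq:one} with $y=z_j$ and divide by $\tau_j$. For $0\le j<J$, this yields
\begin{equation}\label{eq:star}
\frac{\E[\Phi(x_{j+1})-\Phi(z_j)]}{\tau_j}+\frac{\E q_{j+1}(x_{j+1}-z_{j+1})}{\tau_{j+1}}\le\frac{\E q_j(x_j-z_j)}{\tau_j}+\frac{\beta_j}{\tau_j}.
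\end{equation}
By convexity, the first term is at least $\E[\Phi(z_{j+1})-\Phi(z_j)]$. So $V_j:=\E[\Phi(z_j)+q_j(x_j-z_j)/\tau_j]$ satisfies $V_j\le V_0+N$ for $j\le J$. Since $V_0=P_s-D_s$ and $V_J=P_{s+1}$, (i) follows. With \eqref{eq:D} we also obtain
\begin{equation}\label{eq:z}
\E[\Phi(z_j)-\Phi(\hat x)]\le2D+N\qquad(0\le j\le J).
\end{equation}

\emph{Step 2: distance to the anchor.} For any bounded random vector $u$, the Cauchy--Schwarz inequality and \eqref{eq:D} give
\begin{equation}\label{eq:CS}
\E|g^\top u|\le\frac2{\tau_0}\sqrt{\E q_0(x_0-\hat x)\,\E q_0(u)}\lesssim\sqrt{D\,\E q_0(u)/\ell}.
\end{equation}
Let $R_j=\E q_j(x_{j+1}-\hat x)$ and $R=\max_{j<J}R_j$. With $y=\hat x$, inequality \eqref{eq:one} gives
\begin{equation}\label{eq:R}
R_j+\E\Gamma(x_{j+1})\le\E q_j(x_j-\hat x)+\E|g^\top(x_{j+1}-\hat x)|+\beta_j ,
\end{equation}
where $\E q_j(x_j-\hat x)\le\chi_{j-1}R_{j-1}$ for $j\ge1$. By \eqref{eq:inside}, $q_0\le e\,q_j$ for $j<J$. By \eqref{eq:weights}, $\sum_j\beta_j\le2\ell N$. Unrolling \eqref{eq:R} thus gives $R\lesssim\ell D+\sqrt{\ell DR}+\ell N$, so $R\lesssim\ell A$. Each $z_j$ is a convex combination of $\hat x,x_1,\dots,x_j$ with deterministic coefficients. Together with \eqref{eq:CS}, this shows that
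\begin{equation}\label{eq:close}
\E q_0(y-\hat x)\lesssim\ell A\quad\text{and}\quad\E|g^\top(y-\hat x)|\lesssim A\qquad\text{for }y\in\{x_0,\dots,x_J,z_0,\dots,z_J\}.
\end{equation}

\emph{Step 3: bounds on $\Gamma$.} We claim that
\begin{equation}\label{eq:Gamma}
\E\Gamma(z_J)\lesssim A,\qquad\sum_{j<J}\E\Gamma(x_{j+1})\lesssim\ell A,\qquad\sum_{j<J}\frac{\E\Gamma(x_{j+1})}{\tau_j}\lesssim\psi A .
\end{equation}
The first bound follows from \eqref{eq:z} and \eqref{eq:close}. For the second, sum \eqref{eq:R} and use \eqref{eq:close} and $\sum_{j\le J-2}(\chi_j-1)\le e-1$. For the third, summing \eqref{eq:star} gives $\sum_j\E[\Phi(x_{j+1})-\Phi(z_j)]/\tau_j\le2D+N$. Add the bounds \eqref{eq:z} and \eqref{eq:close} with the weights $1/\tau_j$, whose sum is $\lesssim\psi$.

Since $\E\Phi(\hat x)\le P$, claim (iv) follows from \eqref{eq:close} and the second bound in \eqref{eq:Gamma}.

\emph{Step 4: consecutive windows.} The first bound in (ii) is part of \eqref{eq:D}. The other two are trivial for $s=0$. For $s\ge1$, the point $x_{k_s}$ is covered by \eqref{eq:close} in both windows $s-1$ and $s$, which gives the second bound. The point $a_s$ satisfies $\E\Gamma_s(a_s)\le D_s$ and $\E\Gamma_{s-1}(a_s)\lesssim A_{s-1}$, which gives the third.

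For $1\le j<J_s$ we have $\gamma_{s,j}\le2\E\Gamma_s(x_{k_s+j})$ and $\tau_{s,j-1}\le1+\tau_{s,j}\le2\tau_{s,j}$. So these terms of (iii) are covered by \eqref{eq:Gamma}. For $j=0$ we have $\gamma_{0,0}\le2D_0$, because $a_0=x_0$. For $s\ge1$, by (ii) and \eqref{eq:Gamma},
\[
\gamma_{s,0}\lesssim\E\Gamma_{s-1}(x_{k_s})+A_s+A_{s-1}\lesssim\ell(A_s+A_{s-1}).
\]
As $\tau_{s,0}\ge\ell/6$, this completes (iii).
\end{proof}

It remains to bound the noise. The usual bound on the variance by $\Phi(x_k)+\Phi(w_k)$ is too weak here, because $P_s$ is much larger than $D_s/\nu$ on ill-conditioned problems. We compare $W_k$ with the recent anchors instead.

\begin{lemma}\label{lem:noise}
Let Assumption \ref{ass} hold. Fix $\theta\in[1,e^{\nu/16}]$ and $S\ge0$, and write $\langle c_s\rangle:=\sum_{s=0}^S\theta^sc_s$. Then
\[
\langle N_s\rangle\lesssim\frac{\alpha\psi Q}{b\nu}\big(\langle A_s\rangle+P_0\big).
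\]
\end{lemma}

\begin{proof}
Let $M=\lceil1/\nu\rceil\le2/\nu$. Delaying a nonnegative sequence by at most $M$ places, padding with zeros, multiplies $\langle\cdot\rangle$ by at most $\theta^M\le e^{1/8}$. We first show that
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{1\le i\le M}\big\langle\E\nn{G(\hat x_s)-G(\hat x_{s-i})}^2\big\rangle\lesssim\frac Q\nu\big(\langle A_s\rangle+P_0\big).
\end{equation}
Lemma \ref{lem:window}(ii) and the triangle inequality give $\Lambda\lesssim M^2\langle A_s\rangle$ and
\begin{equation}\label{eq:move}
\big\langle\E\|\hat x_s-\hat x_{s-i}\|^2\big\rangle\lesssim M^2\frac{\eta\ell}{m_1}\langle A_s\rangle\qquad(i\le M).
\end{equation}
By smoothness, \eqref{eq:move} gives the second estimate $\Lambda\lesssim M^2\alpha\ell\langle A_s\rangle\lesssim M(\alpha/p)\langle A_s\rangle$. For a third estimate, Lemma \ref{lem:coco} and $\Phi(\hat x_0)\le P_0$ yield
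\[
\nn{G(\hat x_s)-G(\hat x_{s-i})}^2\le
\begin{cases}
\Gamma_s(\hat x_{s-i})+\Gamma_{s-i}(\hat x_s)=(g_s-g_{s-i})^\top(\hat x_s-\hat x_{s-i}),&s\ge i,\\
2\Gamma_s(\hat x_0)\le2P_0+2\|g_s\|\,\|\hat x_s-\hat x_{s-i}\|,&s<i.
\end{cases}
\]
Apply the Cauchy--Schwarz inequality with \eqref{eq:move} and $\langle\E\|g_s\|^2\rangle\lesssim\frac{m_2}{\eta\ell}\langle A_s\rangle$. This gives $\Lambda\lesssim M(\sqrt\chi\langle A_s\rangle+P_0)$. The smallest of the three estimates proves \eqref{eq:Lambda}.

Now let $Z_s:=\frac1M\sum_{i=0}^{M-1}G(\hat x_{s-i})$, which is $\mathcal F_{k_s}$-measurable. Put $U_s:=\E\nn{G(\hat x_s)-Z_s}^2$ and $\Omega_s:=\E\nn{W_{k_s}-Z_s}^2$. By convexity, and because $M(Z_s-Z_{s-1})=G(\hat x_s)-G(\hat x_{s-M})$,
\begin{equation}\label{eq:Z}
\langle U_s\rangle\le\Lambda,\qquad\big\langle\E\nn{Z_s-Z_{s-1}}^2\big\rangle\le\Lambda/M^2\le\nu^2\Lambda .
\end{equation}
Iterating \eqref{eq:mem} with $Z=Z_s$ gives, for $0\le j\le J_s$,
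\begin{equation}\label{eq:W}
\E\nn{W_{k_s+j}-Z_s}^2\le(1-p)^j\Omega_s+I_s,\qquad I_s:=2p\sum_{i<J_s}(\gamma_{s,i}+U_s)\lesssim\nu(A_s+A_{s-1}+U_s),
\end{equation}
where we used Lemma \ref{lem:window}(iii). We have $(1-p)^{J_s}\le e^{-\nu/4}$. Young's inequality with parameter $\nu/8$ then gives
\[
\Omega_{s+1}\le e^{-\nu/8}\Omega_s+2I_s+\frac9\nu\E\nn{Z_{s+1}-Z_s}^2 .
\]
Moreover, $\Omega_0=\gamma_{0,0}\le2D_0\le2P_0$ and $\theta e^{-\nu/8}\le1-\nu/32$. Multiply by $\theta^{s+1}$, sum over $s<S$ and use \eqref{eq:Z}:
\begin{equation}\label{eq:Omega}
\langle\Omega_s\rangle\lesssim P_0/\nu+\langle A_s\rangle+\Lambda .
\end{equation}
Finally, \eqref{eq:W} gives $\beta_{k_s+j}\le\frac{3\alpha}b(\gamma_{s,j}+U_s+\Omega_s+I_s)$. By \eqref{eq:weights} and Lemma \ref{lem:window}(iii),
\[
N_s\lesssim\frac{\alpha\psi}b\,(A_s+A_{s-1}+U_s+\Omega_s).
\]
The lemma follows from \eqref{eq:Lambda}, \eqref{eq:Z} and \eqref{eq:Omega}.
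\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1\in(0,1]$ and $C$ with the following property. Let Assumption \ref{ass} hold, let $r\ge1$ be arbitrary, and suppose that, in the notation \eqref{eq:par},
\begin{equation}\label{eq:cond}
\alpha\le\tfrac12\qquad\text{and}\qquad\alpha\,\psi\,Q\le c_0\,b\,\nu .
\end{equation}
Then the iterates of Algorithm \ref{alg} satisfy, for all $k\ge0$,
\[
\E[F(x_k)-F^*]\le C\,\frac\nu p\,\exp\Big(-c_1\min\Big\{p,\frac{\eta\mu}{m_2}\Big\}k\Big)\,[F(x_0)-F^*].
\]
In particular, this holds whenever
\begin{equation}\label{eq:simple}
\eta\le\frac{m_1}{2L}\min\Big\{1,\ \frac{c_0\,b\min\{1,pr\}}{\sqrt\chi\,(1+\log\chi)}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:window}(i), we can fix $c_1\le1/16$ such that $c_1\ell\lambda P_s\le D_s/4$. Let $\theta=e^{c_1\ell\lambda}$, so that $\theta\le e^{\nu/16}$. By Lemma \ref{lem:noise}, we can fix $c_0$ such that \eqref{eq:cond} implies $\langle N_s\rangle\le\frac15(\langle A_s\rangle+P_0)$ for all $S$. Equivalently,
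\[
\langle N_s\rangle\le\tfrac14\big(\langle D_s\rangle+P_0\big).
\]
Multiply $D_s\le P_s-P_{s+1}+N_s$ by $\theta^s$ and sum over $s\le S$. Since $1-1/\theta\le c_1\ell\lambda$,
\[
\langle D_s\rangle+\theta^SP_{S+1}\le P_0+c_1\ell\lambda\langle P_s\rangle+\langle N_s\rangle\le\tfrac54P_0+\tfrac12\langle D_s\rangle .
\]
Thus $\langle D_s\rangle\le\frac52P_0$, $\langle N_s\rangle\le P_0$ and $\theta^SP_{S+1}\le\frac54P_0$ for every $S$. It follows that $P_s+A_s\lesssim\theta^{-s}P_0$ for every $s$.

If $k_s<k\le k_{s+1}$, then $k\le(s+1)\ell$, and Lemma \ref{lem:window}(iv) gives
\[
\E\Phi(x_k)\lesssim\ell\,\theta^{-s}P_0\lesssim\frac\nu p\,e^{-c_1\lambda k}\Phi(x_0).
\]
The case $k=0$ holds because $\nu\ge p$. Lastly, \eqref{eq:simple} implies \eqref{eq:cond}, since $Q\le2\sqrt\chi$, $\psi\le1+\log\chi$ and $\nu\ge\min\{1,pr\}$.
\end{proof}

By quadratic growth, $\E\dist(x_k,X^*)^2$ decays at the same rate.

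\begin{remark}
Up to absolute constants, Theorem \ref{thm:main} covers the step sizes and the rate of \cite[Theorem 4.4]{SWYY}. Indeed, \eqref{eq:oldr} gives $\nu\ge1/2$ and hence $Q\le3$. So \eqref{eq:cond} holds for all $\alpha\le c_0/(6(1+\log\chi))$, whereas \cite{SWYY} needs $\alpha<1/(8\sqrt\chi)$.

It also covers the step sizes of the nonconvex technique. Assumption \ref{ass}(b) for any $r$ implies the same assumption for $r=1$, where $\psi=1$, $\nu\ge p$ and $Q\le1+\alpha/p$. Hence $\alpha\le\frac12\min\{1,c_0p\sqrt b\}$ is admissible for every $\chi$.
\end{remark}

\subsection{Gradient complexity}\label{sec:compl}
\begin{corollary}\label{cor:upper}
Let Assumption \ref{ass} hold, and choose
\[
b=\big\lceil\sqrt{n/r}\,\big\rceil,\qquad p=\frac bn,\qquad\eta=\frac{c_0m_1}{2L\psi\min\{\sqrt\chi,b\}} .
\]
For $\epsilon\in(0,1/2]$, Algorithm \ref{alg} reaches $\E\Phi(x_k)\le\epsilon\Phi(x_0)$ with an expected number of component gradients of order
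\[
\big(n+\kappa\chi\psi\,b\min\{\sqrt\chi,b\}\big)\log(n/\epsilon).
\]
This is $O((n+\kappa\sqrt{1+n/r})\log(n/\epsilon))$ for bounded $\chi$. For $r\ge n$ and any $\chi$, it is $O((n+\kappa\chi(1+\log\chi))\log(n/\epsilon))$.
\end{corollary}
\begin{proof}
Since $b^2r\ge n$, we have $\nu\ge\min\{1,br/n\}\ge1/b$. Thus $b\nu\ge1$ and $Q\le2\min\{\sqrt\chi,b\}$, so \eqref{eq:cond} holds. We also have $\nu/p\le n$ and $\eta\mu/m_2=\alpha/(\kappa\chi)$. By Theorem \ref{thm:main}, $O((n/b+\kappa\chi/\alpha)\log(n/\epsilon))$ iterations suffice. Each costs $2b+pn=3b$ gradients on average, and the initialization costs $n$.
\end{proof}

For $p=b/n$, the step size \eqref{eq:simple} is bounded below independently of $n$ as soon as $b^2r\ge n$. The values $b=128$, $r=10$ and $n<5\cdot10^4$ used in \cite{SWYY} satisfy this inequality.

\subsection{Generalization of Algorithm \ref{alg}}\label{sec:gen}
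Identity \eqref{eq:mem} is shared by the uniform memorization methods of \cite{HLLM}, so the result is not specific to L-SVRG.

\begin{theorem}\label{thm:gen}
Theorem \ref{thm:main} remains true for the iteration \eqref{eq:step} with any estimator $v_k$ and adapted tables $W_k$ that are bounded for each $k$ and satisfy $W_0=G(x_0)$, \eqref{eq:var} and \eqref{eq:mem} for some real $b>0$ and $p\in(0,1]$. This covers SAGA with batch size $b$ and $p=1-(1-1/n)^b$, and SEGA \cite{SEGA} with $b=p=1/d$.
\end{theorem}
\begin{proof}
Section \ref{sec:main} uses no other property of the estimator. SAGA takes
\[
v_k=\frac1b\sum_{i\in\mathcal B_k}\big(\nabla f_i(x_k)-W_k^i\big)+\frac1n\sum_{i=1}^nW^i_k
\]
and overwrites the sampled entries by $\nabla f_i(x_k)$. Then \eqref{eq:var} follows as in Lemma \ref{lem:est}, and \eqref{eq:mem} holds entry by entry.

For SEGA, regard $f$ as a single component, and let $\Pi_k$ project onto a uniformly random coordinate. The method takes $v_k=W_k+d\,\Pi_k(\nabla f(x_k)-W_k)$ and $W_{k+1}=W_k+\Pi_k(\nabla f(x_k)-W_k)$. The estimator is unbiased with variance $(d-1)\|\nabla f(x_k)-W_k\|^2$, and \eqref{eq:mem} holds coordinate by coordinate. In both cases boundedness follows by induction from Lemma \ref{lem:step}.
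\end{proof}

\section{Sharpness of the step size and the complexity}\label{sec:lower}
We now show that the factor $bpr$ in \eqref{eq:simple} is necessary for Algorithm \ref{alg} with its own L-BFGS matrices. In this section $L=2$, the memory size $m$ is fixed, and the auxiliary symbols of Section \ref{sec:main} are free for reuse.

The example has a flat coordinate $u$ and a stiff coordinate $z$. Gradient noise displaces $z$ in proportion to the distance of $u$ from its reference value. The next metric is tilted according to the sign of $z$, so that the relaxation of $z$ pushes $u$, on average, in one fixed direction. This increases the noise in turn.

\subsection{Construction of the problem}
The first lemma controls the L-BFGS matrix. The second uses a classical logarithmic cutoff to prescribe Hessians at finitely many points.

\begin{lemma}\label{lem:bfgs}
There are $\delta_0>0$ and $K\ge1$, depending only on $m$, such that the following holds for $0\le\delta\le\delta_0$. If every stored pair satisfies $\|y-s\|\le\delta\|s\|$ in $\R^2$, then $\|B^t-I\|\le K\delta$.
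\end{lemma}
\begin{proof}
Rescaling a pair does not change $B^t$, so assume $\|s\|=1$ for each pair. Consider the compact set where $y=s$ for all pairs. On it, every intermediate matrix in \eqref{eq:bfgs} is $I$ and every denominator is $1$. Hence $B^t$ is a smooth function of the pairs near this set, and is Lipschitz on a neighborhood of it.
\end{proof}

\begin{lemma}\label{lem:implant}
Let $\varphi$ be a quadratic function with Hessian $A$, and let $\mathcal P$ be a finite set. Suppose that $A$ and the symmetric matrices $H(y)$, $y\in\mathcal P$, have their spectra in $(\mu,L)$. Then there is $\tilde\varphi\in C^\infty$ with $\mu I\preceq\nabla^2\tilde\varphi\preceq LI$ everywhere, such that $\tilde\varphi=\varphi$, $\nabla\tilde\varphi=\nabla\varphi$ and $\nabla^2\tilde\varphi=H$ on $\mathcal P$.
\end{lemma}
\begin{proof}
Choose $R>0$ so that the balls of radius $R$ around the points of $\mathcal P$ are disjoint. Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\phi_y(x)=\phi(\varepsilon\log(\|x-y\|/R))$, with $\phi_y(y)=1$, and
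\[
\tilde\varphi(x)=\varphi(x)+\frac12\sum_{y\in\mathcal P}\phi_y(x)\,(x-y)^\top(H(y)-A)(x-y).
\]
The conditions on $\mathcal P$ hold because $\phi_y=1$ near $y$. We have $\|\nabla\phi_y\|=O(\varepsilon/\|x-y\|)$ and $\|\nabla^2\phi_y\|=O(\varepsilon/\|x-y\|^2)$. So in the ball around $y$, $\nabla^2\tilde\varphi=(1-\phi_y)A+\phi_yH(y)+O(\varepsilon)$. It suffices to take $\varepsilon$ small.
\end{proof}

Fix $N\ge1$ and then an integer $T$, both depending only on $m$, such that
\begin{equation}\label{eq:NT}
(K+1)\sqrt{24Ne^{-N/2}}\le\frac1{128},\qquad\frac{T-2}{256}\ge1+(3K+4)\sqrt{2N}.
\end{equation}
Let $0<\delta\le\min\{\delta_0,1/(2K)\}$, $0<\eta\le2$ and $n\ge e^{N/2}br$. Put $n'=\min\{n,\lceil Nn/(br)\rceil\}$ and $q=n'/n$. Then
\begin{equation}\label{eq:q}
n'\ge e^{N/2},\qquad bqr\le2N,\qquad(1-q)^{br/2}\le e^{-N/2}.
\end{equation}
Let $\xi_i=-1+(2i-1)/n'$ for $i\le n'$, and $\xi_i=0$ otherwise, so that $\sum_i\xi_i=0$. For $x=(u,z)\in\R^2$ define
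\begin{gather*}
f_i^0(x)=\frac{\delta^6}{2br}\|x\|^2+\frac{\delta^2}2\mathbf 1_{\{i\le n'\}}(z+\delta^2\xi_iu)^2-\frac u{\eta r},\qquad h(x)=\frac{2^{1/r}-1}{2\eta}z^2,\\
H(x)=\begin{pmatrix}1&\delta\sgn z\\\delta\sgn z&1\end{pmatrix}.
\end{gather*}

The \emph{model process} is Algorithm \ref{alg} applied to $f_i^0$ and $h$ from $x_0=0$, except that $y^t=H(\bar x^t)s^t$. By Lemma \ref{lem:bfgs}, it always has $\|B_k-I\|\le K\delta\le1/2$. Lemma \ref{lem:implant} will turn it into a true run of Algorithm \ref{alg}. The \emph{frozen process} is the model process with $w_k=0$ for all $k$.

\subsection{Growth of the error}
Let $\omega:=\eta\delta^4/b$ and $\Psi(x):=u-(2K+4)\delta|z|$.

\begin{lemma}\label{lem:drift}
If $\delta$ is sufficiently small, depending only on $m$, then the frozen process satisfies
\[
\E_k\Psi(x_{k+Tr})\ge\Psi(x_k)+\tfrac12\big(1+\delta\omega|u_k|\big)\qquad\text{for every multiple $k$ of $r$.}
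\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_k$ and shift time so that $k=0$. Now $x_0=(u_0,z_0)$ is arbitrary, and $B^t$ is the matrix used in the iterations $tr\le j<(t+1)r$. Constants in $O(\cdot)$ depend only on $K$, $N$ and $T$. Put
\begin{gather*}
J=\omega|u_0|,\qquad\Sigma=J+|z_0|+1/\delta,\qquad X_j=\Sigma+|z_j|+|u_j-u_0|/\delta,\\
\zeta_j=-\omega u_0\sum_{i\in\mathcal B_j}\xi_i,\qquad\pi_j=\frac1r+\sum_{i\in\mathcal B_j}\mathbf 1_{\{i\le n'\}},\qquad\varrho=2^{-1/r}.
\end{gather*}
The $\zeta_j$ are independent and centered, with $\E\zeta_j^2\le bqJ^2$.

\emph{Step 1: linearization.} All the vectors $\nabla f_i^0(0)$ coincide, so $v_j=\frac1b\sum_{i\in\mathcal B_j}\nabla f_i^0(x_j)$. Using $\eta\le2$, $\omega\le2\delta^4$ and $\omega|u_j|\le X_j$, we find $-\eta v_j=(1/r,\zeta_j)^\top+O(\delta^2\pi_jX_j)$. With $\gamma=2^{1/r}-1\le1/r$, the optimality condition for \eqref{eq:step} is therefore
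\begin{equation}\label{eq:opt}
\big(B_j+\operatorname{diag}(0,\gamma)\big)(x_{j+1}-x_j)=\begin{pmatrix}1/r\\\zeta_j-\gamma z_j\end{pmatrix}+O(\delta^2\pi_jX_j).
\end{equation}
The inverse of the matrix on the left is $\operatorname{diag}(1,\varrho)+O(\delta)$. The right side is $O(\pi_jX_j)$, and $1/r\le\delta\pi_jX_j$. Hence
\begin{equation}\label{eq:incr}
u_{j+1}-u_j=O(\delta\pi_jX_j),\qquad z_{j+1}=\varrho(z_j+\zeta_j)+O(\delta\pi_jX_j).
\end{equation}
In particular $X_{j+1}\le(1+O(\pi_j))X_j$, while $X_0\le2\Sigma$. The variable $\sum_{j<Tr}\pi_j-T$ is binomial with mean at most $2TN$, so each of its exponential moments is $O(1)$. Therefore $\mathcal X:=\sum_{j<Tr}\pi_jX_j$ satisfies $\E\mathcal X^2=O(\Sigma^2)$.

Define $\tilde z_0=z_0$ and $\tilde z_{j+1}=\varrho(\tilde z_j+\zeta_j)$. By \eqref{eq:incr},
\begin{equation}\label{eq:err}
\mathcal R:=\max_{j\le Tr}\big(|u_j-u_0|+|z_j-\tilde z_j|\big)=O(\delta\mathcal X).
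\end{equation}
Write
\[
Z_t:=\tilde z_{tr}=2^{-t}z_0+Y_t,\qquad Y_t:=\sum_{j<tr}\varrho^{tr-j}\zeta_j .
\]
Since $\sum_{i\ge1}\varrho^{2i}\le r$, \eqref{eq:q} gives $\E Y_t^2\le2NJ^2$. Sum the first row of \eqref{eq:opt} over block $t$, and use \eqref{eq:incr}, \eqref{eq:err} and $\|B^t-I\|\le K\delta$:
\[
u_{(t+1)r}-u_{tr}=1-B^t_{12}(Z_{t+1}-Z_t)+O(\delta^2\mathcal X).
\]
The matrix $B^t$ is $\mathcal F_{tr}$-measurable, and $\E_{tr}Z_{t+1}=Z_t/2$. Thus
\begin{equation}\label{eq:gain}
\E u_{Tr}-u_0=T+\frac12\sum_{t<T}\E[B^t_{12}Z_t]+O(\delta^2\Sigma).
\end{equation}

\emph{Step 2: the block averages.} Let $2\le t<T$, and suppose that $J>0$. Let $\bar Z_t$ be the average of $\tilde z_j$ over $(t-1)r<j\le tr$. Then
\[
\bar Z_t=\bar c\,z_0+\sum_{j<tr}c_j\zeta_j,\qquad0\le\bar c\le2^{1-t},\qquad0\le c_j\le2\varrho^{tr-j}.
\]
Consider the iterations $(t-1)r\le j<(t-1)r+\lceil r/2\rceil$. They have $c_j\ge(tr-j)/(2r)\ge1/4$, and they do not affect $\bar Z_{t-1}$. They draw at least $br/2$ indices. By \eqref{eq:q}, one of these is at most $n'$ with probability at least $1-e^{-N/2}$.

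Condition on the position of the first such index and on all other samples. Its value $\xi_i$ is then uniform on a grid of $n'$ points with spacing $2/n'$. It enters both $\bar Z_t$ and $\bar Z_t-\bar Z_{t-1}$ with a coefficient of modulus at least $J/4$. So, for every $\sigma>0$,
\begin{equation}\label{eq:anti}
\max\big\{\mathbb P(|\bar Z_t|\le\sigma J),\ \mathbb P(|\bar Z_t-\bar Z_{t-1}|\le\sigma J)\big\}\le4\sigma+2e^{-N/2}.
\end{equation}
Taking $\sigma=1/16$ gives $\E|\bar Z_t|\ge J/32$, because $e^{-N/2}\le1/8$ by \eqref{eq:NT}. Each $\zeta_j$ is centered and independent of the others, and $\sgn\bar Z_t$ is nondecreasing in it. Hence $\E[\zeta_j\sgn\bar Z_t]\ge0$, and
\begin{equation}\label{eq:corr}
\E[Y_t\sgn\bar Z_t]\ge\frac12\E[(\bar Z_t-\bar c\,z_0)\sgn\bar Z_t]\ge\frac J{64}-2^{-t}|z_0| .
\end{equation}

\emph{Step 3: the secant equation.} Now take $\sigma=e^{-N/2}$. Let $\mathcal G$ be the event that both $|\bar Z_t|$ and $|\bar Z_t-\bar Z_{t-1}|$ exceed $\sigma J$. By \eqref{eq:anti}, $\mathbb P(\mathcal G^c)\le12e^{-N/2}$. We always have $|B^t_{12}-\delta\sgn\bar Z_t|\le(K+1)\delta$. We claim that on $\mathcal G$,
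\begin{equation}\label{eq:tilt}
|B^t_{12}-\delta\sgn\bar Z_t|\le4(K+1)\delta\,\frac{\mathcal R}{\sigma J}.
\end{equation}
This is clear if $\mathcal R\ge\sigma J/4$. Otherwise the second coordinate of $\bar x^t$ has the sign of $\bar Z_t$, and $s^t=(s_1,s_2)$ satisfies $|s_1|\le2\mathcal R$ and $|s_2|\ge\sigma J/2$. The first row of $B^ts^t=H(\bar x^t)s^t$ reads
\[
(B^t_{11}-1)s_1+(B^t_{12}-\delta\sgn\bar Z_t)s_2=0,
\]
which gives \eqref{eq:tilt}. By the Cauchy--Schwarz inequality, \eqref{eq:NT} and \eqref{eq:err},
\[
\E\big|(B^t_{12}-\delta\sgn\bar Z_t)Y_t\big|\le\frac{\delta J}{128}+O(\delta^2\Sigma).
\]
Together with \eqref{eq:corr}, this gives
\[
\E[B^t_{12}Z_t]\ge\frac{\delta J}{128}-(K+1)\delta2^{-t}|z_0|-O(\delta^2\Sigma)\qquad(2\le t<T).
\]
The same bound holds if $J=0$, because then $Y_t=0$. For $t=0,1$ we use $\E[B^t_{12}Z_t]\ge-K\delta(2^{-t}|z_0|+\sqrt{2N}J)$.

\emph{Step 4: conclusion.} Inserting these bounds in \eqref{eq:gain} yields
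\[
\E u_{Tr}-u_0\ge T+\Big(\frac{T-2}{256}-K\sqrt{2N}\Big)\delta J-(K+1)\delta|z_0|-O(\delta^2\Sigma).
\]
Also $\E|z_{Tr}|\le\frac12|z_0|+\sqrt{2N}J+O(\delta\Sigma)$. By the choice of $T$,
\[
\E\Psi(x_{Tr})-\Psi(x_0)\ge1+\delta J+\delta|z_0|-O(\delta^2\Sigma)=\delta\Sigma-O(\delta^2\Sigma).
\]
For small $\delta$, the right side is at least $\delta\Sigma/2\ge(1+\delta J)/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every memory size $m$ there are a constant $C_m$ and a positive integer $T$ with the following property. Let $L=2$ and
\[
n\ge C_mbr,\qquad0<\mu\le\frac1{C_mbr},\qquad C_m\,bpr\le\eta\le2 .
\]
For every multiple $k$ of $Tr$, there is a problem \eqref{eq:prob} in $\R^2$, satisfying \eqref{eq:strong} and $F(0)>F^*$, on which Algorithm \ref{alg} started at $x_0=0$ always has $\frac12I\preceq B_j\preceq2I$ for $j\le k$, and
\[
\E[F(x_k)-F^*]\ge\big(e^{pk}/C_m-2\big)_+^2\,[F(x_0)-F^*].
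\]
This holds however the Hessian samples $\mathcal S^t$ are chosen.
\end{theorem}

\begin{proof}
Fix $\delta$ as in Lemma \ref{lem:drift}, and let $C_m=\max\{e^{N/2},2\delta^{-6},8T\delta^{-5}\}$. Let $F^0=\frac1n\sum_if_i^0+h$ and $\Phi^0=F^0-\min F^0$. Since $\sum_i\xi_i=0$, the quadratic $F^0$ is separable, and its curvature in $u$ is at least $\delta^6/(br)$. So its minimizer is $x^*=(u^*,0)$ with $0<u^*\le1/(\delta^2\omega)$, and
\[
\Phi^0(x)\ge(u/u^*-1)^2\,\Phi^0(0).
\]

Write $k=iTr$, and note that $\delta\omega=\eta\delta^5/b\ge8Tpr$. Since $\Psi(x)\le u\le|u|$, Lemma \ref{lem:drift} shows that the frozen process satisfies
\[
1+\delta\omega\,\E u_k\ge1+\delta\omega\,\E\Psi(x_k)\ge(1+\delta\omega/2)^i\ge e^{i\delta\omega/4}\ge e^{2pk}.
\]
Thus $\E u_k/u^*\ge\delta(e^{2pk}-1)$, and Jensen's inequality gives $\E\Phi^0(x_k)\ge(\delta e^{2pk}-2)_+^2\Phi^0(0)$.

We have $p\le2/C_m\le1/2$. So the model process makes no refresh in its first $k$ iterations with probability $(1-p)^k\ge e^{-2pk}$. Conditionally on this event it is the frozen process, because the refresh decisions are independent of the batches. For the model process, therefore,
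\[
\E\Phi^0(x_k)\ge(\delta e^{pk}-2)_+^2\,\Phi^0(0).
\]

Let $\mathcal P$ consist of $x^*$ and all values that the iterates and the averages $\bar x^t$ of the model process can take up to time $k$. This set is finite. The spectra of $\nabla^2f_i^0$ and of $H(y)$ lie in $(\mu,2)$. Apply Lemma \ref{lem:implant} to each $f_i^0$, and call the result $f_i$. The new problem satisfies \eqref{eq:strong}. On $\mathcal P$ it has the same component values and gradients as before, and every component has Hessian $H$. Hence it has the same minimizer and the same minimum. By induction, Algorithm \ref{alg} on this problem coincides with the model process up to time $k$. Since $\delta\ge1/C_m$, the theorem follows.
\end{proof}

The iterate $x_k$ depends only on $B_0,\dots,B_{k-1}$, so Theorem \ref{thm:main} at time $k$ needs spectral bounds only for these matrices. With $L=2$, $m_1=1/2$ and $m_2=2$, it gives a linear rate whenever $\eta\le c\min\{1,bpr\}$, for an absolute constant $c$. The two theorems therefore locate the step size threshold up to a factor that depends only on $m$. For example, with single samples, $p=1/n$ and $r=1$, the largest safe step is of order $1/n$.

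\subsection{A lower bound on the gradient complexity}
Fix $n$, $\mu$, $L=2$ and the parameters of Algorithm \ref{alg}. Let $\mathcal E_k$ be the supremum of $\E\Phi(x_k)/\Phi(x_0)$ over all problems satisfying \eqref{eq:strong} and all nonoptimal starting points for which $\frac12I\preceq B_j\preceq2I$ holds surely for $j<k$. Let $k_\epsilon\le\infty$ be the least $k$ such that $\mathcal E_j\le\epsilon$ for all $j\ge k$. An iteration costs at least $b+pn$ gradients on average.

\begin{corollary}\label{cor:lower}
Let $r\le n$, $\kappa\ge16\sqrt{nr}$ and $\epsilon\in(0,1)$. For all $b$, $p$ and $\eta$,
\[
(b+pn)\,k_\epsilon\ge\frac{\kappa}{32C_m}\sqrt{\frac nr}\,\log\frac1\epsilon .
\]
\end{corollary}

\begin{proof}
We may assume $k_\epsilon<\infty$. For $f_i=\frac12\|x\|^2$ and $h=0$, we have $B_k=I$ and $x_k=(1-\eta)^kx_0$. Hence $\eta\le2$.

Next take $\varphi=\mu\|x\|^2$ and $h=0$. Apply Lemma \ref{lem:implant} with $H=I$ at the origin, at the points $(1-2\eta\mu)^jx_0$ for $j\le k$, and at their block averages. With all $f_i=\tilde\varphi$, the algorithm has $B_j=I$ and visits these points. Since $2\eta\mu\le1/2$, we get $\mathcal E_k\ge(1-2\eta\mu)^{2k}\ge e^{-16\eta k/\kappa}$. So $k_\epsilon\ge\frac\kappa{16\eta}\log\frac1\epsilon$, and it remains to prove that
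\[
\frac{b+pn}\eta\ge\frac1{2C_m}\sqrt{\frac nr}.
\]
If $n<C_mbr$ or $\mu>1/(C_mbr)$, then $b\ge\sqrt{n/r}/C_m$, and we are done. Otherwise Theorem \ref{thm:lower} and $k_\epsilon<\infty$ force $\eta\le\min\{2,C_mbpr\}\le\sqrt{2C_mbpr}$. The claim then follows from $b+pn\ge2\sqrt{bpn}$.
\end{proof}

Up to a constant, the condition on $\kappa$ says that $\kappa\sqrt{n/r}$ dominates $n$. In this regime Corollaries \ref{cor:upper} and \ref{cor:lower} match for $\epsilon\le1/n$.

\section{Conclusions}\label{sec:concl}
The single-loop stochastic proximal quasi-Newton method converges linearly at every Hessian update frequency. For metrics with a bounded spectral ratio, the cost of frequent updates is determined up to constants.
\begin{itemize}
\item The largest normalized step size with a uniform linear rate is of order $\min\{1,bpr\}$.
\item On ill-conditioned problems with $r\le n$, the optimally tuned worst-case gradient complexity is of order $\kappa\sqrt{n/r}\log(1/\epsilon)$ for small $\epsilon$. For $r\ge n$, the order of the fixed-metric complexity is recovered.
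\end{itemize}
We have not optimized the constants, and we do not show that the dependence on $\chi$ in \eqref{eq:cond} is optimal. The lower bounds are worst-case statements whose instances depend on the horizon. They use a regularizer whose curvature may exceed $L$, so larger steps may be safe when $h=0$.

\end{document}
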